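# The Number of Vertices of the Demyanov Difference of Two Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Demyanov difference of two polytopes with $k$ and $l$ vertices, $3\le k\le l$, is the convex hull of up to $kl$ points. It is proved that in $\mathbb R^3$ at most $\min\{3k+3l-8,\ 6k+2l-16\}$ of these points are vertices, and that this bound is attained up to $O(\sqrt k)$. From dimension four on, all $kl$ points can be vertices. A reduction by one order of magnitude is also proved in $\mathbb R^n$, $n\ge3$, when the two polytopes are Minkowski sums with $n-1$ terms altogether. Shorter formulae for the Demyanov and Rubinov differences in $\mathbb R^3$ are derived.

## 1. Introduction

The Demyanov difference $U\dot-V$ and the Rubinov difference $U\ddot-V$ of two convex compact sets connect quasidifferential calculus with the Clarke generalized gradient [4, 12]. Gao [6, 7] used them to obtain Lagrange multipliers which do not depend on a choice of supergradients. To make his conditions verifiable, he gave a formula for polytopes [7, Sec. 5]. One tests a system of linear inequalities for each pair of vertices $u\in U$, $v\in V$, and $U\dot-V$ is the convex hull of the points $u-v$ which pass the test. We ask how many of these points are really needed, that is, how many vertices $U\dot-V$ can have.

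A pair passes the test exactly when $u+v$ is a vertex of $U+V$. The face numbers of Minkowski sums are well understood through the work of Fukuda and Weibel [5], Weibel [14], and Adiprasito and Sanyal [1]. In particular, all pairs can pass the test already in $\mathbb R^3$. We know of no earlier bound for the Demyanov difference better than the one inherited from the sum. The computational hardness of stationarity tests for piecewise affine functions, in growing dimension, was studied by Tian and So [13].

We show that in $\mathbb R^3$ the difference is far simpler than the sum. Let $M(k,l)$ be the largest number of vertices of $U\dot-V$ for polytopes $U,V\subset\mathbb R^3$ with at most $k$ and at most $l$ vertices. Our main result is that, for $3\le k\le l$,

$$M(k,l)=\min\{3k+3l,\ 6k+2l\}-O(\sqrt k),$$

with an absolute constant in the error term. We also treat the Minkowski sums which occur as quasidifferentials of smooth compositions of maximum functions. Suppose $n\ge3$ is fixed and $U,V\subset\mathbb R^n$ are nonempty sums with $n-1$ terms altogether, each term having at most $N$ vertices. Then the largest number of vertices of $U\dot-V$ has order $N^{n-2}$, whereas it is $N^{n-1}$ for $U+V$.

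Two ideas in the proofs are borrowed. Counting sign changes on the edges of a polytope by Euler's formula goes back to Cauchy, and was applied to Minkowski sums by Alexandrov [2]. Saddle vertices of formal differences of polytopes are familiar from the work of Martinez-Maure [9] and Panina [10].

Sec. 2 collects notation and known facts. The three-dimensional bounds are proved in Sec. 3, and higher dimensions are treated in Sec. 4. In Sec. 5, both differences of three-dimensional polytopes are expressed through the facet normals of $U$ and $V$ alone.

## 2. Preliminaries

For a nonempty convex compact set $W\subset\mathbb R^n$ and $x\in\mathbb R^n$, put

$$P_W(x)=\max_{w\in W}w^Tx,\qquad G_x(W)=\{w\in W\mid w^Tx=P_W(x)\}.$$

The two differences are

$$U\dot-V=\operatorname{clco}\{\nabla P_U(x)-\nabla P_V(x)\mid \text{both gradients exist}\},\tag{2.1}$$

$$U\ddot-V=\operatorname{clco}\bigcup_{x\ne0}\,[G_x(U)-G_x(V)].\tag{2.2}$$

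We write $t^+=\max\{t,0\}$, and $f_i(W)$ for the number of $i$-dimensional faces of a polytope $W$. Standard facts about polytopes can be found in [15].

A face of a sum $W_1+\dots+W_m$ of polytopes has the form $G_x(W_1)+\dots+G_x(W_m)$. The terms depend only on the face, and we call them its *components*. Vertices $u\in U$ and $v\in V$ are called *coupled* if $G_x(U)=\{u\}$ and $G_x(V)=\{v\}$ for some $x$.

Throughout, $S=U+V$. Every vertex $s$ of $S$ is the sum of a unique coupled pair $u,v$, and we put $\varphi(s)=u-v$. Gao's formula then reads as follows.

**Proposition 2.1** [7, (5.3)]. *For polytopes $U,V\subset\mathbb R^n$,*

$$U\dot-V=\operatorname{co}\{\varphi(s)\mid s\text{ is a vertex of }S\}.\tag{2.3}$$

An edge of $S$ is called *red* if its $V$-component is a point, *blue* if its $U$-component is a point, and *shared* otherwise.

**Lemma 2.1.** *If $\varphi(s)$ is a vertex of $U\dot-V$, then there is $z\in\mathbb R^n$ such that $z^Te<0$ for every red edge $[s,s+e]$ and $z^Te>0$ for every blue edge $[s,s+e]$.*

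*Proof.* We have $\varphi(s+e)=\varphi(s)+e$ for a red edge and $\varphi(s+e)=\varphi(s)-e$ for a blue one. Take $z$ with $G_z(U\dot-V)=\{\varphi(s)\}$. ■

A *flag* of a $d$-dimensional polytope is a chain of faces $\Phi_0\subset\dots\subset\Phi_{d-1}$ with $\dim\Phi_t=t$. The following consequence of the upper bound theorem for flag numbers is used only in Sec. 4.

**Proposition 2.2** [3]. *A $d$-dimensional polytope with $N$ vertices has no more flags than the cyclic $d$-polytope with $N$ vertices. For fixed $d$, it therefore has $O(N^{\lfloor d/2\rfloor})$ flags.*

Now let $W\subset\mathbb R^3$ be a polytope with $\dim W\ge2$. Its normal cones divide the unit sphere into *regions*, *arcs* and *nodes*, which correspond to its vertices, edges and two-dimensional faces. A polygon gives two antipodal nodes. The closed region $R(w)$ of a vertex $w$ is a convex spherical polygon or a lune. The arcs and nodes form a connected graph $\Gamma(W)$ with Euler characteristic

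$$\chi(\Gamma(W))=2-f_0(W).\tag{2.4}$$

At any point of $\Gamma(W)$, the angles between consecutive branches are at most $\pi$. At a node they are less than $\pi$.

If $\dim U,\dim V\ge2$ and $\dim S=3$, then $\Gamma(S)=\Gamma(U)\cup\Gamma(V)$. The regions of $S$ will be called *cells*. They are the polygons $R(u)\cap R(v)$ with $u,v$ coupled. The sides of a cell correspond, in cyclic order, to the edges of $S$ at $u+v$, and inherit their colours. Thus the relative interior of a red side lies in $\partial R(u)\cap\operatorname{int}R(v)$, and that of a blue side in $\operatorname{int}R(u)\cap\partial R(v)$.

## 3. Bounds in Three Dimensions

In the first three lemmas, $U,V\subset\mathbb R^3$ are polytopes with exactly $k$ and $l$ vertices, $\dim U,\dim V\ge2$ and $\dim S=3$.

For a cell $c$, list its red and blue sides in cyclic order, skipping the shared ones. Let $2j(c)$ be the number of colour changes in this cyclic list. Put

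$$X(U,V)=\sum_c\,(j(c)-2)^+.\tag{3.1}$$

This number is symmetric in $U$ and $V$.

We say that the pair is *generic* if $k,l\ge4$ and the coordinates of all the vertices are algebraically independent. Then both polytopes are simplicial and three-dimensional, and their graphs meet only in transversal crossings of open arcs.

**Lemma 3.1.** *One has*

$$\sum_c\,(2-j(c))\le 2k+2l-4,\tag{3.2}$$

*with equality for generic pairs. Moreover,*

$$f_0(U\dot-V)\le 2k+2l-4+X(U,V).\tag{3.3}$$

*Proof.* Let $Z=\Gamma(U)\cap\Gamma(V)$. This is a subgraph of $\Gamma(S)$ whose arcs are the shared arcs. By (2.4) and the additivity of $\chi$,

$$f_0(S)=k+l-2+\chi(Z).\tag{3.4}$$

Call a corner of a cell *mixed* if one of its two sides is red and the other is blue. Let $x\in Z$ be a node of $\Gamma(S)$ at which $\sigma(x)$ shared arcs end. We claim that there are at least $4-2\sigma(x)$ mixed corners at $x$.

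Only the cases $\sigma(x)=0,1$ need proof, and in these cases both colours occur at $x$. If the claim fails, the arcs around $x$ consist of one block of red arcs, one block of blue arcs and, when $\sigma(x)=1$, a shared arc between the blocks. All branches of $\Gamma(U)$ at $x$ then lie in a single closed angle of $\Gamma(V)$, and at most one of them lies on its boundary. Hence they are confined to an angle smaller than $\pi$. The complementary angle of $\Gamma(U)$ exceeds $\pi$, a contradiction.

Each mixed corner is a colour change of its cell. Therefore

$$2\sum_c j(c)\ge\sum_x(4-2\sigma(x))=4\chi(Z),$$

and (3.4) gives (3.2). For a generic pair, the colour changes are exactly the four mixed corners at each crossing, so equality holds.

If $\varphi(s)$ is a vertex of $U\dot-V$, then by Lemma 2.1 a line separates the red vertices from the blue vertices in the vertex figure of $S$ at $s$. This figure is a convex polygon, so the cell of $s$ has $j\le1$. The number of cells with $j\le1$ is at most

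$$\sum_c\big[(2-j(c))+(j(c)-2)^+\big],$$

which gives (3.3). ■

We next estimate $X(U,V)$ in two ways.

**Lemma 3.2.** $X(U,V)\le 2f_1(U)-2k\le 4k-12$.

*Proof.* Let the region $R(u)$ have $d$ sides, and let $c_1,\dots,c_\mu$ be the cells in it with $j\ge3$. The cell $c_i$ has at least $j(c_i)$ red sides. By convexity, they lie on different sides of $R(u)$.

Place a point inside each $c_i$ and a point just outside each side of $R(u)$. Join the point of $c_i$ to the points of the sides which carry its red sides. Join one more exterior point to the points of all $d$ sides. The result is a simple planar bipartite graph with $\mu+d+1$ vertices. Hence

$$\sum_i j(c_i)+d\le 2(\mu+d+1)-4,$$

that is, $\sum_i(j(c_i)-2)\le d-2$. Summing over $u$ gives the first inequality. The second follows from $f_1(U)\le3k-6$. ■

**Lemma 3.3.** $X(U,V)\le k+l-4$.

*Proof.* We use induction on $k+l$. If $\min\{k,l\}\le4$, the assertion follows from Lemma 3.2 and symmetry. Let $k,l\ge5$.

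*Step 1. Reduction to generic pairs.* Let $c=R(u)\cap R(v)$ be a cell with $j(c)\ge1$, and let $o$ be an interior point of it. Choose $2j(c)$ sides of $c$ which are alternately red and blue. On each, take a relative interior point and move it slightly away from $o$ along the great circle through $o$. The resulting points lie alternately in $\operatorname{int}R(v)\setminus R(u)$ and in $\operatorname{int}R(u)\setminus R(v)$.

These memberships, and $o\in\operatorname{int}c$, are strict inequalities in the vertices. They persist when the vertices are slightly perturbed. The arcs from $o$ to the chosen points then leave the perturbed cell alternately through red and blue sides. So a small perturbation does not decrease $X$, and we may assume that the pair is generic.

*Step 2. Pieces.* A *piece* of $\Gamma(U)$ is a connected component of $\Gamma(U)\cap R(v)$ for some vertex $v$ of $V$. Pieces of $\Gamma(V)$ are defined in the same way. A piece has nodes of degree three, and it has *ends* on the boundary of its region. We claim:

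(∗) A piece $T$ with $t\ge1$ nodes in a region $R$ borders at most $t+2$ cells of $R$. At least two of these cells have two or more sides on $\partial R$.

Project $R$ centrally onto a plane polygon. Every node of $T$ is interior to $\operatorname{co}T$, so the extreme points of $\operatorname{co}T$ are ends. In particular, the ends do not all lie on one side of $R$.

If $T$ has $\lambda$ ends, it has $(3t+\lambda)/2$ edges, and connectedness gives $\lambda\le t+2$. By Euler's formula, $T$ cuts $R$ into $1+(t+\lambda)/2\le t+2$ parts. Since $T$ is connected, each part adjoins at most one of the boundary intervals between consecutive ends. Consequently each part contains exactly one cell bordering $T$. At least two of these intervals join ends on different sides of $R$, and the corresponding cells have two or more sides on $\partial R$. This proves (∗).

Call a region of $U$ or $V$ *removable* if it contains no piece, or if it contains just one piece and that piece has exactly one node.

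*Step 3. Some region is removable.* By symmetry, let it be $R(v)$. Every cell in $R(v)$ has $j\le1$. At most one of these cells has exactly one blue side; this is clear if there is no piece, and follows from (∗) otherwise.

For vertices $u\in U$ and $w\in V$, let $\kappa(u,w)$ be the number of connected components of $R(u)\setminus R(w)$. If $R(u)\cap R(w)$ is a cell with $j\ge1$, there is one component behind each maximal chain of blue sides, so $\kappa=j$. In all other cases $\kappa\le1$. Thus

$$X(U,V)=\sum_{u,w}(\kappa(u,w)-2)^+,\tag{3.5}$$

and the terms with $w=v$ vanish.

Let $V'$ be the convex hull of the vertices of $V$ other than $v$. The pair $U,V'$ is generic, and the regions of $V'$ satisfy

$$R(w)\subset R'(w)\subset R(w)\cup R(v).$$

Hence every component $K$ of $R(u)\setminus R(w)$ contains a component of $R(u)\setminus R'(w)$, unless $K\subset R(v)$.

Suppose that $\kappa(u,w)\ge3$ and $K\subset R(v)$. The blue chain bounding $K$ then lies in the single arc $R(v)\cap R(w)$. The set $(R(u)\cap R(v))\setminus R(w)$ is connected and contains $K$, so it equals $K$. Therefore $R(u)\cap R(v)$ is a cell with exactly one blue side. This cell determines $u$, $w$ and $K$, and there is at most one such cell. It follows from (3.5) and the induction hypothesis that

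$$X(U,V)\le X(U,V')+1\le k+l-4.$$

*Step 4. No region is removable.* A cell with $j=0$ would be a whole region containing no piece, so there is no such cell. Let $g$ be the number of cells with $j=1$. The equality case of (3.2) gives

$$g=2k+2l-4+X(U,V).\tag{3.6}$$

The boundary of a cell with $j=1$ consists of a red chain, lying in one piece of $\Gamma(U)$, and a blue chain, lying in one piece of $\Gamma(V)$. The cell has at least three corners, so at least one chain passes through a node of its piece. Give the cell a unit charge. If only one chain passes through a node, send the charge to its piece. If both do, send one half to each piece.

Consider a piece $T$ with $t\ge1$ nodes in a region $R$. A cell with two or more sides on $\partial R$ sends at most $1/2$ to $T$: either it has $j\ge2$, or its chain on $\partial R$ passes through a node. By (∗), the piece $T$ receives at most $t+1$. This is at most $3t/2$ when $t\ge2$.

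If $t=1$, then $R$ contains another piece, since it is not removable. One of the three cells bordering $T$ therefore borders a second piece of the same graph. That cell has $j\ge2$ and sends nothing. At most one cell sends a whole unit, so $T$ receives at most $3/2$.

The two graphs have $(2k-4)+(2l-4)$ nodes in all. Hence $g\le3k+3l-12$, and (3.6) gives $X(U,V)\le k+l-8$. ■

**Theorem 3.1.** *Let $U,V\subset\mathbb R^3$ be polytopes with at most $k$ and at most $l$ vertices, where $3\le k\le l$. Then*

$$f_0(U\dot-V)\le\min\{3k+3l-8,\ 6k+2l-16\}.\tag{3.7}$$

*If $\dim U,\dim V\ge2$, then also*

$$f_0(U\dot-V)\le 2f_1(U)+2f_0(V)-4.\tag{3.8}$$

*Proof.* If $\dim U,\dim V\ge2$ and $\dim S=3$, combine (3.3) with Lemmas 3.2 and 3.3. If one of the polytopes has dimension at most one, then $f_0(S)\le2l$. If $\dim S\le2$, then $f_0(S)\le f_0(U)+f_0(V)$. In these two cases the assertions follow from (2.3). ■

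**Example 3.1.** For $k,l\ge3$, let

$$U=\operatorname{co}\{(a,0,a^2)\mid a=1,\dots,k\},\qquad V=\operatorname{co}\{(0,b,b^2)\mid b=1,\dots,l\}.$$

All $kl$ sums of vertices lie on a paraboloid, so all pairs are coupled. The points $(a,-b,a^2-b^2)$ with $a\in\{1,k\}$ or $b\in\{1,l\}$ lie on parabolas in four supporting planes of $U\dot-V$. They are therefore vertices. There are $2k+2l-4$ of them, so (3.8) is attained for all values $f_1(U),f_0(V)\ge3$. In particular, $M(3,l)=2l+2$.

We now show that both branches of (3.7) are asymptotically exact.

**Theorem 3.2.** *There is an absolute constant $C$ such that, for $3\le k\le l$,*

$$M(k,l)\ge\min\{3k+3l,\ 6k+2l\}-C\sqrt k.\tag{3.9}$$

*Proof.* By Example 3.1, we may assume that $k$ is large.

Call a coupled pair $u,v$ *marked* if there is $y$ such that $G_y(V)=\{v\}$ and $u$ is the unique minimizer of $y^Tu'$ among the vertices $u'$ coupled with $v$. Scaling $U$ does not change the coupling. For small $\varepsilon>0$, the vector $-y$ exposes the point $\varepsilon u-v$ in $(\varepsilon U)\dot-V$, and different pairs give different points. It therefore suffices to produce many marked pairs.

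We use vectors $y=(\xi,1)$ with $\xi\in\mathbb R^2$. The *tile* of a vertex is the set of those $\xi$ for which it maximizes $y$ over its polytope. When a tile is bounded and has nonempty interior, the normal cone of the vertex is the cone over the tile. The couplings of such a vertex can then be read off in the plane.

Let $\Lambda$ be the set of points of the unit triangular lattice in a disc of radius $\rho$ about the origin. Choose $\rho$ so that $k'=|\Lambda|$ satisfies $k-O(\sqrt k)\le k'\le k$. Call a point *inner* if its norm is at most $\rho-3$. There are $k_1=k-O(\sqrt k)$ inner lattice points and $k_2=2k-O(\sqrt k)$ inner centres of lattice triangles. Put

$$\mu=\min\{l-k',k_2\},\qquad \nu=l-k'-\mu.$$

For $a\in\Lambda$, let $v_a=(a,-|a|^2/2)$. Choose $\mu$ inner centres $b$. For each of them, let $v_b$ be the barycentre of the three points $v_a$ belonging to its triangle, raised by $(0,0,\beta)$, where $\beta>0$ is small. Let $V$ be the convex hull of all these points. The tile $T_b$ of $v_b$ is a small triangle centred at $b$. For inner $a$, the tile $Q_a$ of $v_a$ is the Voronoi hexagon of $a$, with small corners cut off by the triangles $T_b$.

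Next let $A$ be a symmetric positive definite matrix, sufficiently close to the identity, for which none of the three edge directions of the lattice is an eigendirection. Put

$$u_a=(Aa,\,-a^TAa/2),\qquad U=\operatorname{co}\{u_a\mid a\in\Lambda\}.$$

With $|\xi|_A^2=\xi^TA\xi$, we have $2y^Tu_a=|\xi|_A^2-|\xi-a|_A^2$. Hence the tile $H_a$ of $u_a$ is the Voronoi tile of $a$ for the norm $|\cdot|_A$. Minimizing $y^Tu_a$ means choosing $a$ farthest from $\xi$ in this norm.

*Each inner $v_a$ belongs to six marked pairs.* For $A$ close to the identity, $Q_a$ can meet $H_{a'}$ only if $a'$ is $a$ or one of its six neighbours. Let $a'$ be a neighbour. The sides $Q_a\cap Q_{a'}$ and $H_a\cap H_{a'}$ both contain $(a+a')/2$ in their relative interiors. Their normals $a'-a$ and $A(a'-a)$ are not parallel. So these sides cross, and $u_{a'}$ is coupled with $v_a$. At the point $\xi=a-(a'-a)/4$ of $\operatorname{int}Q_a$, the unique farthest of the seven lattice points is $a'$.

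*Each $v_b$ belongs to three marked pairs.* It is coupled exactly with the three $u_a$ for which $a$ is a vertex of its triangle. Take $\xi=b-\theta(a-b)\in\operatorname{int}T_b$ with $\theta>0$ small. Then $a$ is the unique farthest of the three points in the Euclidean norm, and hence also for $A$ close to the identity.

*The remaining $\nu$ vertices give two marked pairs each.* If $\nu>0$, all inner centres have been used. Take neighbours $a,a'$ near the origin. The side $E=Q_a\cap Q_{a'}$ has been shortened at both ends. It meets no tile of $U$ other than $H_a$ and $H_{a'}$, and it passes through the interiors of both. Add to $V$ the points

$$v_t=(1-t)v_a+tv_{a'}+(0,0,\delta t(1-t))$$

for $\nu$ different values $t\in(0,1)$, with $\delta>0$ small.

The earlier marked pairs remain marked. Indeed, their witnesses satisfy strict inequalities, and the tiles of the old vertices only shrink.

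The tile of $v_t$ lies in a neighbourhood of $E$ which shrinks to $E$ as $\delta\to0$. Near any given relative interior point of $E$, the point $v_t$ is the unique maximizer on the line $y^T(v_{a'}-v_a)=\delta(2t-1)$. So for small $\delta$, the vertex $v_t$ is coupled exactly with $u_a$ and $u_{a'}$. A point interior to its tile and to $H_a$ marks the pair $u_{a'},v_t$. The other pair is marked in the same way.

The polytopes have at most $k$ and at most $l$ vertices, and the number of marked pairs is at least

$$6k_1+3\mu+2\nu=4k+2l+\min\{l-k,2k\}-O(\sqrt k).$$

This is (3.9). ■

## 4. Bounds in Higher Dimensions

In this section $W_1,\dots,W_m$ are polytopes in $\mathbb R^n$, $n\ge3$, and

$$U=W_1+\dots+W_r,\qquad V=W_{r+1}+\dots+W_m,\qquad 1\le r\le m-1.\tag{4.1}$$

**Lemma 4.1.** *Let $Q$ be a simplicial $d$-polytope, let $1\le r\le d-1$, and let $\zeta$ be an affine function vanishing at no vertex of $Q$. Then not every facet of $Q$ has exactly $r$ vertices at which $\zeta$ is positive.*

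*Proof.* Suppose that every facet has this property. We may assume that $\zeta$ takes different values at different vertices, and we use induction on $r$.

If $r=1$, no two positive vertices are adjacent. Every vertex except the highest has a higher neighbour, so there is only one positive vertex. It must lie in every facet, which is impossible.

If $r\ge2$, let $w$ be the lowest positive vertex. For every other vertex $w'$, the numbers $\zeta(w')-\zeta(w)$ and $\zeta(w')$ have the same sign. The vertex figure of $Q$ at $w$, with the function $\zeta-\zeta(w)$, is then a counterexample for $d-1$ and $r-1$. ■

Put $S_i=\sum_{h\ne i}W_h$. Given a flag $(\Phi_t)$ of $S$, let $\Psi_t^i$ be the face of $S_i$ obtained by omitting the $i$th component of $\Phi_t$. Call the index $i$ *dispensable* for the flag if $\dim\Psi^i_t=t$ for all $t$.

**Lemma 4.2.** *Let $m=n-1$ and $\dim S\ge1$. If $\varphi(s)$ is a vertex of $U\dot-V$, then some flag of $S$ starting at $s$ has a dispensable index.*

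*Proof.* Suppose not, and take any flag starting at $s$. For each $i$, let $t_i$ be the first $t$ with $\dim\Psi_t^i<t$. Then $\Psi^i_{t_i}=\Psi^i_{t_i-1}$, so the step from $\Phi_{t_i-1}$ to $\Phi_{t_i}$ changes the $i$th component only. The $n-1$ numbers $t_i$ are therefore different. A flag has $\dim S-1$ steps. It follows that $\dim S=n$, that every step changes exactly one component, and that every component changes exactly once.

In particular, each edge at $s$ has exactly one component which is not a point. Call its number the *index* of the edge. Suppose that a facet $\Phi$ contains an edge at $s$ of index $i$. Using a flag through this edge and $\Phi$, we see that the $i$th component of $\Phi$ is a segment parallel to the edge. Different edges at $s$ are not parallel, so $\Phi$ has at most one edge of each index at $s$. Since $\dim\Phi=n-1$, it has exactly one.

Thus the vertex figure of $S$ at $s$ is a simplicial $(n-1)$-polytope, and each of its facets has $r$ red and $n-1-r$ blue vertices. By Lemma 2.1, some affine function is positive at the red vertices and negative at the blue ones. This contradicts Lemma 4.1. ■

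**Theorem 4.1.** *Let $U,V$ be as in (4.1), and let each $W_i$ have at most $N$ vertices.*

(i) *If $m\le n-2$, the largest possible value of $f_0(U\dot-V)$ is $N^m$. More precisely, for any prescribed numbers $f_0(W_i)$, the value $\prod_if_0(W_i)$ is attained.*

(ii) *If $m=n-1$, the largest possible value lies between $N^{n-2}$ and $C_nN^{n-2}$, where $C_n$ depends only on $n$.*

*Proof.* (i) The product is an upper bound by (2.3). Let $e_1,\dots,e_n$ be the standard basis. Take $W_i$ with vertices $te_i+t^2e_{n-1}$ for $i\le r$, and with vertices $te_i+t^2e_n$ for $i>r$, where $t=1,\dots,f_0(W_i)$. Within each group, all sums of vertices lie on a paraboloid and are vertices of the sum. The polytopes $U$ and $V$ lie in orthogonal subspaces. Hence all pairs are coupled, and $U\dot-V$ is the Cartesian product of $U$ and $-V$.

(ii) For the lower bound, take $W_{n-1}=\{0\}$ and the other polytopes as in (i).

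For the upper bound, let $d=\dim S\ge1$. By Lemma 4.2, it suffices to count the flags of $S$ for which a given index $i$ is dispensable.

The chain $(\Psi_t^i)$ determines such a flag up to two choices. Indeed, $\Phi_{d-1}$ is one of the at most two facets of $S$ parallel to $\Psi^i_{d-1}$. Once $\Phi_t$ is known, $\Phi_{t-1}$ is determined, because its outer normal in $\Phi_t$ is the outer normal of $\Psi^i_{t-1}$ in $\Psi^i_t$. The chain is a flag of $S_i$, after dropping its last member if $\dim S_i=d-1$. So the number in question is at most twice the number of flags of $S_i$.

We bound this number by the Cayley construction, which is also used in [1]. Let $q_h$, $h\ne i$, be the vertices of an $(n-3)$-simplex, and put

$$K=\operatorname{co}\bigcup_{h\ne i}(W_h\times\{q_h\}).$$

The faces of $S_i$ correspond, preserving inclusion, to the faces of $K$ which meet every set $W_h\times\{q_h\}$. Different flags of $S_i$ therefore extend to different flags of $K$. The polytope $K$ has dimension at most $2n-3$ and at most $(n-2)N$ vertices. By Proposition 2.2, it has $O(N^{n-2})$ flags. ■

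Part (i) with $m=2$ shows that the Demyanov difference can have $kl$ vertices in $\mathbb R^4$. Part (ii) cannot be obtained from bounds for the sum. For the polytopes $W_i=\operatorname{co}\{te_i+t^2e_n\mid t=1,\dots,N\}$, $i=1,\dots,n-1$, the sum $S$ has $N^{n-1}$ vertices, and every one of them enters (2.3).

## 5. Reduced Formulae

We return to $\mathbb R^3$. The facets of $S$ which are sums of two edges can be quadratic in number. They turn out to be unnecessary for both differences.

**Theorem 5.1.** *Let $U,V\subset\mathbb R^3$ be three-dimensional polytopes, and let $\mathcal A$ consist of the outer unit normals of the facets of $U$ and of $V$. Then*

$$U\dot-V=\operatorname{co}\{\varphi(s)\mid s\text{ is a vertex of }G_x(U)+G_x(V),\ x\in\mathcal A\}.\tag{5.1}$$

*Proof.* Apply Lemma 4.2 with $W_1=U$ and $W_2=V$. If a flag has a dispensable index, then its facet has a two-dimensional component. The normal of this facet therefore belongs to $\mathcal A$. So every vertex of $U\dot-V$ lies in the right-hand side of (5.1). The reverse inclusion follows from (2.3). ■

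For the Rubinov difference, the corresponding statement holds for arbitrary convex compact sets.

**Theorem 5.2.** *Let $U,V\subset\mathbb R^3$ be nonempty convex compact sets. Let $\mathcal A$ be a closed set of unit vectors such that each of $U$ and $V$ is the intersection of its supporting half-spaces with outer normals in $\mathcal A$. Then*

$$U\ddot-V=\operatorname{co}\bigcup_{x\in\mathcal A}[G_x(U)-G_x(V)].\tag{5.2}$$

*Proof.* We use the following closedness property. If $W_\nu\to W$ in the Hausdorff metric, $x_\nu\to x$, $w_\nu\in G_{x_\nu}(W_\nu)$ and $w_\nu\to w$, then $w\in G_x(W)$. It shows that the right-hand side $D$ of (5.2) is compact. Clearly $D\subset U\ddot-V$.

Fix a unit vector $x_0$. A convex compact set is the closed convex hull of its exposed points. It therefore suffices to prove that $u_0-v_0\in D$ for exposed points $u_0$ of $G_{x_0}(U)$ and $v_0$ of $G_{x_0}(V)$.

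Take increasing finite sets $\mathcal A_\nu\subset\mathcal A$ with dense union. Put

$$U_\nu=\{u\mid x^Tu\le P_U(x)+1/\nu\ \text{ for all }x\in\mathcal A_\nu\},$$

and define $V_\nu$ in the same way. These closed convex sets decrease to $U$ and $V$. For large $\nu$ they are three-dimensional polytopes with facet normals in $\mathcal A$, and they converge in the Hausdorff metric.

If $w$ exposes $u_0$ in $G_{x_0}(U)$, then $G_{x_0+tw}(U)\to\{u_0\}$ as $t\downarrow0$. Choose first $t$ small and then $\nu$ large, and tilt the normal slightly so that it exposes a vertex of $U_\nu$. This gives unit vectors $x_\nu\to x_0$ with $G_{x_\nu}(U_\nu)=\{u_\nu\}$ and $u_\nu\to u_0$. Likewise, there are unit vectors $y_\nu\to x_0$ with $G_{y_\nu}(V_\nu)=\{v_\nu\}$ and $v_\nu\to v_0$.

Take rotations $O_\nu$ tending to the identity with $O_\nu y_\nu=x_\nu$. Then $u_\nu$ and $O_\nu v_\nu$ are coupled vertices of $U_\nu$ and $O_\nu V_\nu$. By Theorem 5.1 and Carathéodory's theorem, $u_\nu-O_\nu v_\nu$ is a convex combination of four points, each lying in a set

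$$G_x(U_\nu)-G_x(O_\nu V_\nu),\qquad x\in\mathcal A\cup O_\nu\mathcal A.$$

Passing to convergent subsequences and using the closedness property, we obtain $u_0-v_0\in D$. ■

**Corollary 5.1.** *Let $U,V\subset\mathbb R^3$ be three-dimensional polytopes with $k$ and $l$ vertices. Then $f_0(U\ddot-V)\le10(k+l)-40$. Both $U\dot-V$ and $U\ddot-V$ can be computed from the vertices with $O((k+l)\log(k+l))$ real arithmetic operations and comparisons.*

*Proof.* Use (5.1) and (5.2) with the facet normals as $\mathcal A$. Adding a segment to a polygon in a parallel plane creates at most two new vertices. The sum of two parallel polygons has at most as many vertices as the two together. Hence, for either choice of sign, the polygons $G_x(U)\pm G_x(V)$, $x\in\mathcal A$, have in total at most

$$2f_1(U)+2f_2(U)+2f_1(V)+2f_2(V)\le10(k+l)-40$$

vertices.

To compute the differences, first construct $U$ and $V$ by the convex hull algorithm of [11]. For each facet normal of one polytope, find the max-face of the other by point location in its normal map. This takes logarithmic time per normal after preprocessing [8]. Form the polygons by merging their edge sequences. One more convex hull computation, on $O(k+l)$ points, completes the task. ■

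## 6. Concluding Remarks

The results apply directly to the functions considered in [7, Sec. 5]. Let

$$h(x)=g\Big(\max_{j\in J_1}h_{1j}(x),\dots,\max_{j\in J_m}h_{mj}(x)\Big),$$

where $g$ and the $h_{ij}$ are continuously differentiable and the sets $J_i$ are finite. Fix $x$, and let $\gamma_i$ be the $i$th partial derivative of $g$ at the corresponding point. Let $W_i$ be $|\gamma_i|$ times the convex hull of the gradients of the active functions $h_{ij}$. Then

$$\underline\partial h(x)=\sum_{\gamma_i\ge0}W_i,\qquad -\overline\partial h(x)=\sum_{\gamma_i<0}W_i.$$

When both groups are nonempty, this is the situation (4.1). Theorem 4.1 thus gives the worst-case order of the number of generators of $\underline\partial h(x)\dot-(-\overline\partial h(x))$ for all $m\le n-1$. For a pair of three-dimensional polytopes in $\mathbb R^3$, Corollary 5.1 replaces the $kl$ systems of inequalities in [7] by a computation of nearly linear cost.

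Three questions are not settled here. The number $M(k,l)$ has been found exactly for $k=3$, and otherwise only to within $O(\sqrt k)$. The constant $10$ for the Rubinov difference is not claimed to be best. Finally, for fixed $m\ge n$, the bound $O(N^{n-1})$ follows from [14], and it is attained when one of the two groups in (4.1) has at least $n-1$ terms. We do not know the true order when $m\ge n$ and both groups are smaller.
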